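# The Rate of Convergence of Star-Kernels of Quasidifferentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star-kernel of a quasidifferentiable function is built from the quasidifferentials lying in a ball of radius $M$, and its gauges converge as $M\to\infty$. This paper asks how fast they converge in $\mathbf R^n$, $n\ge3$. For normalized directional derivatives of class $C^{2,\alpha}$ off the origin, $0<\alpha\le1$, the worst-case error has the exact order $M^{-\alpha/(2-\alpha)}$, with constants independent of $n$. The exact order is also found for every concave modulus of continuity of the Hessian. The order $1/M$ is attained by a single $C^\infty$ function. For $C^2$ directional derivatives the convergence can be arbitrarily slow in all directions at once. Finally, after a $C^1$-small perturbation that hardly changes the true sub- and super-derivatives, any quasidifferential with smooth support functions almost generates the truncated ones, up to any prescribed radius.

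*Keywords:* Quasidifferential, quasi-kernel, star-kernel, super-derivative, rate of convergence

*2020 Mathematics Subject Classification:* 49J52, 52A20, 90C30

## 1. Introduction

Let $f$ be quasidifferentiable at $x_0\in\mathbf R^n$ in the sense of Demyanov and Rubinov [1], and put $h=f'(x_0;\cdot)$. A quasidifferential is a pair $[\underline\partial f,\overline\partial f]$ of nonempty compact convex sets with

$$h=\delta^*(\cdot\,|\,\underline\partial f)-\delta^*(\cdot\,|-\overline\partial f),\tag{1}$$

where $\delta^*$ is the support function. Taking infima over all such pairs gives the sub- and super-derivatives

$$\underline f'=\inf\delta^*(\cdot\,|\,\underline\partial f+\overline\partial f),\qquad \overline f'=\inf\delta^*(\cdot\,|\,\overline\partial f-\overline\partial f).\tag{2}$$

The intersections of the sets in (2) are the sub-kernel $\underline S$ and the super-kernel $\overline S$.

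The class of quasidifferentials is unbounded. Zhang, Xia, Gao and Wang (2002) therefore restricted (2) to pairs contained in $MB$, where $B$ is the unit ball; see [10, Sec. 3]. After terms independent of $M$ are added, the restricted infima are the gauges of the star-kernel $[\underline\Omega_M,\overline\Omega_M]$. These gauges converge pointwise as $M\to\infty$ [10, Th. 3.4]. We ask: *how large must $M$ be to give the limit with a prescribed accuracy?*

For $n\le2$ the kernel is generated by one minimal pair, by Gao, Xia and Zhang (2001), so the limit is reached at a finite $M$; see [2] and [10, (15)]. Xia (1987) studied star-kernels under the assumption that a bounded subfamily suffices [9]. Grzybowski and Urbański (2004) showed that in $\mathbf R^3$ the kernel need not be a quasidifferential [3]. Lin, Xiao, Xia and Pang (2014) developed a calculus for the case in which it is one [6]. We know of no earlier estimate of the truncation error for $n\ge3$.

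Several of our tools are borrowed. The upper estimate applies the planar Jordan decomposition in every half-plane bounded by a given line, and uses the regularization of Lasry and Lions [5]. Restricting differences of convex functions to curves is classical, see [8]. Kopecká and Malý [4] showed that their convex parts can be forced to behave worse than the function itself. The perturbations in Sec. 5 are corrugations in the manner of Nash [7].

In Sec. 2, the error is expressed through widths and bounded below along circular arcs. In Sec. 3, an upper estimate is proved for $C^2$ directional derivatives. In Sec. 4, it is shown to be sharp in the worst case for every concave modulus of continuity. In Sec. 5, smooth quasidifferentials are made to imitate the kernel up to any given radius. In Sec. 6, we construct $C^2$ functions with arbitrarily slow convergence in every direction.

## 2. Truncated Super-Derivatives

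Throughout, $n\ge3$. *Homogeneous* means positively homogeneous of degree one. For such functions, $C^2$ and *smooth* ($C^\infty$) refer to $\mathbf R^n\setminus\{0\}$. We write $r^-=\max\{-r,0\}$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

A *decomposition* of $h$ is a pair $(p,q)$ of finite sublinear functions with $h=p-q$. It has *level* $M$ if $p,q\le M|\cdot|$, that is, if both are $M$-Lipschitz. By (1), these are the quasidifferentials contained in $MB$. Every $h$ with a decomposition is the directional derivative at $0$ of the quasidifferentiable function $f=h$.

**Definition 2.1.** Put

$$\omega_M(h;d)=\inf\{q(d)+q(-d)\mid (p,q)\text{ is a decomposition of }h\text{ of level }M\},$$

with $\inf\emptyset=+\infty$. Put also $\omega=\inf_M\omega_M$ and $e_M=\omega_M-\omega$.

The support functions in (2) are $h(d)+q(d)+q(-d)$ and $q(d)+q(-d)$. Hence $\overline f'=\omega$ and $\underline f'=h+\omega$, and **both gauges of the star-kernel exceed their limits by exactly $e_M$**. The intersections over level $M$ are

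$$\underline S_M=\{z\mid\langle z,\cdot\rangle\le h+\omega_M\},\qquad \overline S_M=\{z\mid\langle z,\cdot\rangle\le\omega_M\}.\tag{3}$$

The same formulae with $\omega$ give $\underline S$ and $\overline S$. The function $\omega_M$ is nonincreasing in $M$ and, when finite, $2M$-Lipschitz in $d$.

For homogeneous $C^2$ functions let $\|g\|=\max_{|x|=1}\max\{|\nabla g(x)|,\|D^2g(x)\|\}$, where the Hessian carries the operator norm. We shall often use the identity $D^2g(x)x=0$. It shows that $g+\varepsilon|\cdot|$ is convex whenever $D^2g(x)\succeq-\varepsilon I/|x|$ for all $x\ne0$.

**Lemma 2.2.** *If $h$ has a decomposition, $\|g\|\le\varepsilon\le1/2$ and $|d|=1$, then $e_M(h+g;d)\ge e_{M+1}(h;d)-4\varepsilon$.*

**Proof.** The pairs $(\pm g+\varepsilon|\cdot|,\varepsilon|\cdot|)$ are decompositions of $\pm g$ of level $1$. Adding them to other decompositions gives $\omega(h+g;d)\le\omega(h;d)+2\varepsilon$ and $\omega_{M+1}(h;d)\le\omega_M(h+g;d)+2\varepsilon$. □

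An *arc* is a curve

$$\gamma(s)=d\cos s+u\sin s+\beta w,\qquad 0\le s\le\pi,\tag{4}$$

with $d,u,w$ orthonormal and $0\le\beta\le1$. For $\beta=0$ it is called a *meridian*. Put $r_\gamma g=(g\circ\gamma)''+g\circ\gamma$. For homogeneous $C^2$ functions,

$$r_\gamma g=D^2g(\gamma)[\gamma',\gamma']+\beta\langle\nabla g(\gamma),w\rangle.\tag{5}$$

**Lemma 2.3.** *If $h$ is homogeneous and $C^2$, then*

$$\omega_M(h;d)\ge\int_0^\pi(r_\gamma h)^-\sin s\,ds-4M\beta.\tag{6}$$

**Proof.** Let $(p,q)$ have level $M$. The identity

$$\gamma(s+\delta)+\gamma(s-\delta)=2\cos\delta\,\gamma(s)+2(1-\cos\delta)\beta w$$

and sublinearity show that $r_\gamma p$ and $r_\gamma q$ are measures bounded below by $-M\beta\,ds$. Since $r_\gamma q=r_\gamma p-r_\gamma h$, it follows that $r_\gamma q\ge((r_\gamma h)^--M\beta)\,ds$. Integration by parts gives

$$\int_0^\pi\sin s\;r_\gamma q(ds)=q(d+\beta w)+q(-d+\beta w).\tag{7}$$

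The right-hand side is at most $q(d)+q(-d)+2M\beta$, and (6) follows. □

For a unit vector $d$, let $\kappa(h;d)$ be the largest value of the integral in (6) over the meridians starting at $d$. The substitution $t=\cot s$ and Lemma 2.3 give

$$\kappa(h;d)=\max_{u\perp d,\ |u|=1}\int_{\mathbf R}\big(\partial_t^2h(u+td)\big)^-dt\le\omega(h;d).\tag{8}$$

## 3. Upper Estimates

Let $\mu:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\mu(0)=0$ and $\mu(1)=1$. In particular $\mu(b)\ge b$ on $[0,1]$.

**Definition 3.1.** The class $\mathcal H_\mu$ consists of the homogeneous $C^2$ functions $h$ with $\|h\|\le1$ and $\|D^2h(x)-D^2h(x')\|\le\mu(|x-x'|)$ for all unit vectors $x,x'$.

We use the following result of [5]. If $v$ is bounded and uniformly continuous on a Euclidean space and $\lambda>0$, then

$$V(y)=\sup_z\inf_{y'}\Big[v(y')+\frac{|y'-z|^2}{2\lambda}-\frac{|z-y|^2}{\lambda}\Big]\tag{9}$$

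is differentiable, and its gradient is $2/\lambda$-Lipschitz.

**Lemma 3.2.** *Let $U$ be the unit sphere of a Euclidean space. Let $v:U\times\mathbf R\to[0,1]$ be continuous, with $|v(u,t)-v(u',t)|\le3\mu(|u-u'|)$. Let $0<b\le1$ and $\tau=\mu(b)$. Then there is a function $R_0$, continuous together with all its derivatives in $u$, such that*

$$v+\tau\le R_0\le v+33\tau,\qquad|\partial R_0|\le12\tau/b,\qquad|\partial^2R_0|\le14\tau/b^2.$$

*Here $\partial$ denotes differentiation in $u$ along any unit-speed great circle.*

**Proof.** Extend $v$ to the whole space by

$$v(y,t)=\min\{1,\ \inf_{u\in U}[v(u,t)+3\mu(|y-u|)]\}.$$

This preserves the modulus $3\mu$. Apply (9) for each $t$, with $\lambda=b^2/\tau$. Both operations are nonexpansive in the supremum norm, so $V$ is jointly continuous.

Taking $y'=y$ in (9) gives $V\le v$. Taking $z=y$ and using $\mu(\delta)\le\tau(1+\delta/b)$ gives $V\ge v-8\tau$. Thus $V$ changes by at most $11\tau$ along a segment of length $b$, and Taylor's formula yields $|\nabla V|\le12\tau/b$. Now convolve $V$ in $y$ with a smooth probability density supported in the ball of radius $b$, add $21\tau$, and restrict to $U$. □

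**Theorem 3.3.** *There is an absolute constant $C_1\ge1$ such that, for $h\in\mathcal H_\mu$, $|d|=1$, $0<b\le1$ and $M\ge C_1\mu(b)/b^2$,*

$$\kappa(h;d)\le\omega(h;d)\le\omega_M(h;d)\le\kappa(h;d)+66\mu(b).\tag{10}$$

**Proof.** Only the last inequality remains to be proved. Write $x=y+td$ with $y\perp d$, and let $U$ be the unit sphere of $d^\perp$. Put $\tau=\mu(b)$ and $\chi(t)=(1+t^2)^{-3/2}$. Then

$$\int\chi=\int|t|\chi=2,\qquad\int_{|t|}^\infty\chi\le\frac1{1+t^2}.\tag{11}$$

For $x=u+td$ with $u\in U$, put $\hat x=x/|x|$, $\nu=(d-tu)/|x|$ and $r(u,t)=D^2h(\hat x)[\nu,\nu]$. Let $w\perp u,d$ be a unit vector, and let subscripts denote directional derivatives at $x$. Since $d=(t\hat x+\nu)/|x|$,

$$h_{dd}=r\chi,\qquad|h_{dw}|\le\frac1{1+t^2},\qquad|h_{ww}|\le1.\tag{12}$$

Moreover, $|r|\le1$ and $|r(u,t)-r(u',t)|\le\mu(|u-u'|)+2|u-u'|$. Hence Lemma 3.2 applies to $v=r^-$. Define

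$$W=\kappa(h;d)+66\tau,\qquad R(u,t)=R_0(u,t)+\frac12\Big(W-\int R_0(u,s)\chi(s)\,ds\Big).$$

The bracket is nonnegative by (8). Consequently

$$r^-+\tau\le R\le C,\qquad|\partial R|\le C\tau/b,\qquad|\partial^2R|\le C\tau/b^2,\qquad\int R(u,s)\chi(s)\,ds=W.\tag{13}$$

Now set

$$Q(u,t)=\int_{-\infty}^t(t-s)R(u,s)\chi(s)\,ds,\qquad q_0(y+td)=|y|\,Q\Big(\frac y{|y|},\frac t{|y|}\Big).$$

The function $q_0$ is $C^2$ off the axis $\mathbf Rd$. By (11) and (13), $|q_0-W\max\{t,0\}|\le C|y|$. So $q_0$ extends continuously to the axis, with $|q_0|\le C|x|$ and $q_0(d)+q_0(-d)=W$.

At $u+td$, with $\partial$ taken along the great circle in direction $w$, one has

$$(q_0)_{dd}=R\chi,\qquad(q_0)_{dw}=\int_{-\infty}^t\partial R\,\chi\,ds,\qquad(q_0)_{ww}=Q-tQ_t+\partial^2Q.$$

The last identity in (13) shows that $\partial R\,\chi$ and $\partial^2R\,\chi$ have integral zero over $\mathbf R$. By (11), their primitives are therefore bounded by $C\tau b^{-1}/(1+t^2)$ and $C\tau b^{-2}/(1+t^2)$, respectively. One more integration gives $|\partial^2Q|\le C\tau/b^2$. Also $|Q-tQ_t|\le\int|s|R\chi\le C$.

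Together with (12) and $\tau\ge b$, this shows that both $g=q_0$ and $g=q_0+h$ satisfy

$$g_{dd}\ge\tau\chi,\qquad|g_{dw}|\le\frac{C\tau}{b(1+t^2)},\qquad|g_{ww}|\le\frac{C\tau}{b^2}.$$

In particular $g_{dw}^2/g_{dd}\le C\tau/b^2$.

Adding $K|y|$ to $g$ increases $g_{ww}$ by $K$ and changes neither $g_{dd}$ nor $g_{dw}$. For $K=C\tau/b^2$ with $C$ large, the Hessian of $g+K|y|$ is thus nonnegative on every plane spanned by $d$ and some $w$. It also annihilates $x$, so it is nonnegative on $\mathbf R^n$.

Hence $g+K|y|$ is convex on every line missing the axis. Such lines are dense because $n\ge3$, so $g+K|y|$ is convex. Therefore $(h+q_0+K|y|,\ q_0+K|y|)$ is a decomposition of level $C_1\tau/b^2$, and the values of its second component at $\pm d$ sum to $W$. □

Every homogeneous $C^2$ function has a positive multiple in some $\mathcal H_\mu$. Letting $b\to0$ gives the following.

**Corollary 3.4.** *If $h$ is homogeneous and $C^2$, then $\omega(h;\cdot)=\kappa(h;\cdot)$ on the unit sphere. This function is continuous, and $e_M(h;\cdot)\to0$ uniformly on the sphere.* □

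## 4. The Exact Order of Convergence

Fix a smooth even function $\zeta:\mathbf R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$.

**Lemma 4.1.** *There is an absolute constant $c>0$ such that, for every $\mu$ and $0<b\le1/32$, some $h\in\mathcal H_\mu$ and some unit vector $d$ satisfy $e_M(h;d)\ge c\mu(b)-16Mb^2$ for all $M$.*

**Proof.** Put $g(t)=b^2\zeta(t)\cos(t/b)$. Then $J:=\int(g'')^-\ge1/\pi-2b\ge1/4$. Let $\Theta(s)=\sum_{k\in\mathbf Z}\zeta(2s-4k)$. This function equals $1$ at the even integers, and its support is disjoint from that of $\Theta(\cdot-1)$. For $(y,t)\in\mathbf R^{n-2}\times\mathbf R$ define

$$H(y,t)=\tau\,\zeta(|y|)\big[\Theta(y_1/b)\,g(t+2)+\Theta(y_1/b-1)\,g(t-2)\big],\qquad\tau=4c\mu(b).$$

Let $h(\xi,y,t)=\xi H(y/\xi,t/\xi)$ for $\xi>0$, and $h=0$ otherwise.

On the unit sphere, $\|D^jh\|\le C\tau b^{2-j}$ for $j\le3$. Concavity gives $\mu(b)\min\{1,\delta/b\}\le\mu(\delta)$, so $h\in\mathcal H_\mu$ if $c$ is small. Let $d$ be the unit vector of the $t$-axis. On a line parallel to $d$ at most one of the two terms is nonzero. Corollary 3.4 therefore gives $\omega(h;d)=\tau J$.

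Let $(p,q)$ have level $M$, and put $W=q(d)+q(-d)$. For integers $k$ with $|k|b\le1/2$, put $q_k(t)=q(1,(kb,0,\dots,0),t)$ and

$$\Delta_\pm(k)=q_k(0)-q_k(\pm1)-q_k(\pm3)+q_k(\pm4).$$

The number $\Delta_\pm(k)$ is the integral, against the positive measure $q_k''$, of the trapezoidal function equal to $1$ on $\pm[1,3]$ and supported in $\pm[0,4]$. This measure has mass at most $W$ and dominates the negative part of $h_{tt}$. Hence

$$\Delta_-(k)+\Delta_+(k)\le W,\qquad\Delta_-(k)\ge\tau J\ \ (k\text{ even}),\qquad\Delta_+(k)\ge\tau J\ \ (k\text{ odd}).$$

For fixed $t$ the sequence $q_k(t)$ is convex, with increments of size at most $Mb$. Its second differences are nonnegative and sum to at most $2Mb$. The absolute second differences of $\Delta_-$ thus sum to at most $8Mb$.

At least $1/(4b)$ odd integers $k$ have both neighbours in the admissible range. For one of them,

$$\Delta_-(k)\ge\tfrac12\big(\Delta_-(k-1)+\Delta_-(k+1)\big)-16Mb^2\ge\tau J-16Mb^2.$$

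It follows that $W\ge2\tau J-16Mb^2$, which proves the lemma. □

For $M\ge1$, let $b_M\in(0,1]$ be the unique solution of $\mu(b)=Mb^2$. Put

$$E_\mu(M)=\sup\{e_M(h;d)\mid h\in\mathcal H_\mu,\ |d|=1\}.$$

**Theorem 4.2.** *There are constants $c,C>0$, independent of $\mu$ and of $n\ge3$, such that*

$$c\,\mu(b_M)\le E_\mu(M)\le C\mu(b_M),\qquad M\ge C.\tag{14}$$

*For $\mu(b)=b^\alpha$, $0<\alpha\le1$, the exact order is $M^{-\alpha/(2-\alpha)}$.*

**Proof.** Note that $b_M\le M^{-1/2}$. Theorem 3.3 applies with $b=C_1b_M$, because $\mu(C_1b_M)\le C_1\mu(b_M)$. This gives the upper bound.

For the lower bound apply Lemma 4.1 with $b=\lambda b_M$, where $0<\lambda\le1/32$. Since $\mu(\lambda b_M)\ge\lambda\mu(b_M)$, we obtain $E_\mu(M)\ge(c\lambda-16\lambda^2)\mu(b_M)$. Choose $\lambda$ small. □

The estimate passes to the super-kernel when this has interior. If $h\in\mathcal H_\mu$ and $\rho B\subset\overline S$ with $\rho>0$, then (3) gives

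$$\overline S\subset\overline S_M\subset(1+E_\mu(M)/\rho)\,\overline S.$$

The function in Lemma 4.1 depends on $b$, and so in (14) it depends on $M$. The next theorem uses one fixed function and shows that further smoothness cannot improve the order $1/M$.

**Theorem 4.3.** *There are a smooth homogeneous $h$ and a unit vector $d$ such that $e_M(h;d)\ge1/(72M)$ for all $M$, while $e_M(h;d)=O(1/M)$.*

**Proof.** Choose a smooth function $\psi$, supported in $(-3,3)$, with $\psi(t)=t$ on $[-3/2,3/2]$. Choose a smooth even function $\Xi$ with $\Xi''\ge|\psi''|$ and with $\Xi''$ supported in $\{1\le|t|\le3\}$. Adjust its additive constant so that $\Xi(t)=A|t|$ for $|t|\ge3$. For $(y,t)\in\mathbf R^{n-1}\times\mathbf R$ put

$$h(y,t)=y_1\psi(t/|y|)+|y|\,\Xi(t/|y|).$$

This equals $A|t|$ near the $t$-axis, so it defines a smooth function. It is convex in $t$.Let $d$ be the unit vector of the $t$-axis. Then $\omega(h;d)=0$ by Corollary 3.4. Theorem 3.3, applied to a multiple of $h$, gives $e_M=O(1/M)$.

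Let $(p,q)$ have level $M$ and put $W=q(d)+q(-d)$. Restrict all functions to the plane $y=(s,1,0,\dots,0)$. For $|s|,|t|<1$ we have $h_{tt}=0$ and $h_{st}=(1+s^2)^{-3/2}\ge1/3$.

Mollify $p$ and $q$ in this plane with the same narrow kernel. On $[-1/2,1/2]^2$ the resulting convex functions satisfy $p_{tt}=q_{tt}$, and hence

$$\tfrac13\le|p_{st}|+|q_{st}|\le\sqrt{q_{tt}}\,\big(\sqrt{p_{ss}}+\sqrt{q_{ss}}\big).$$

Integration over the square and the Cauchy–Schwarz inequality give

$$\tfrac19\le\iint q_{tt}\cdot2\iint(p_{ss}+q_{ss})\le8MW.\qquad\square$$

## 5. Corrugations and Truncated Kernels

By Corollary 3.4, the super-derivative of a smooth function measures concavity along great circles only. By Lemma 2.3, its truncation also detects concavity along slightly smaller circles. We now place concavity on the latter.

Take finitely many arcs $\gamma_j$ as in (4), with data $d_j,u_j,w_j$ and *distinct positive* numbers $\beta_j$. Their radial projections lie on circles of different radii, so any two meet in at most two points. Call a smooth function $\theta_j:(0,\pi)\to[0,1]$ a *cutoff* if it has compact support and vanishes near the parameters of these meeting points. A cutoff can be taken equal to $1$ outside a set of arbitrarily small measure.

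Near $\gamma_j((0,\pi))$ use the smooth coordinates

$$x=\varrho\,(\gamma_j(s)+z),\qquad\varrho>0,\quad z\perp d_j,u_j.$$

Let $\psi_j$ be a cutoff times a smooth nonnegative function. Let $\sigma_j=s+\langle c_j(s),z\rangle$ with $c_j$ smooth. Given a smooth $2\pi$-periodic function $\Gamma$ and $L\ge1$, put

$$P=\sum_jP_j,\qquad P_j=\varrho\,a^2\,\psi_j(s)\,\Gamma\Big(\frac{\sigma_j}a\Big)\,\zeta\Big(\frac{|z|}{La}\Big),\tag{15}$$

where each $P_j$ is extended by zero. Below, $O(\cdot)$ refers to $a\to0$ with all other data fixed.

**Lemma 5.1.** *For small $a$, the function $P$ is smooth and homogeneous and has the following properties.*

*(i) $|\nabla P|=O(a)$ and $r_{\gamma_j}P=\psi_j(s)\Gamma''(s/a)+O(a)$.*

*(ii) At a point $\gamma_j(s)+z$ of the support of $P_j$,*

$$D^2P=\psi_j(s)\,\Gamma''(\sigma_j/a)\,\zeta(|z|/(La))\ v_j\otimes v_j+N,\qquad v_j=\nabla\sigma_j(\gamma_j(s)),$$

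*where $\|N\|\le CL^{-1}\psi_j(s)(1+|c_j(s)|)\max(|\Gamma|+|\Gamma'|)+O(a)$.*

*(iii) The support of $P$ meets every great circle in a set of length $O(\sqrt a)$, uniformly over the circles.*

*(iv) For every homogeneous $C^2$ function $h$, $|\omega(h+P;d)-\omega(h;d)|=O(\sqrt a)$, uniformly for $|d|=1$.*

**Proof.** Because of the cutoffs, for small $a$ the support of $P_j$ misses the other arcs and meets the other supports only at $0$. On $\gamma_j$ we then have $P=a^2\psi_j(s)\Gamma(s/a)$, and (i) follows by differentiation.

In $D^2P_j$, a term is $O(a)$ unless both differentiations produce a factor $1/a$. The term with two derivatives on $\Gamma$ is the main term of (ii), up to $O(a)$. The other such terms carry a factor $L^{-1}$ or $L^{-2}$. The differentials of $s$ and $z$ have absolute bounds near $\gamma_j$, so (ii) follows.

On the support of $P_j$ in the unit sphere,

$$\langle x,w_j\rangle=\beta_j(1+\beta_j^2)^{-1/2}+O(a).$$

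Along a great circle the left-hand side has the form $A\cos(s-s_0)$ with $A\ge0$. If the circle meets the support, then $A\ge\beta_j/2$ for small $a$. Thus $\cos(s-s_0)$ is confined to an interval of length $O(a)$, which proves (iii).

Finally, $D^2P=O(1)$ on the sphere. So (iv) follows from (iii), the definition of $\kappa$ and Corollary 3.4. □

**Theorem 5.2.** *Let $(p,q)$ be a decomposition of $h_0$ of level $M_0$, with $p$ and $q$ smooth. Let $M_1\ge M_0+1$ and $0<\eta<1$. Then there is a smooth homogeneous $h$ with $|\nabla h-\nabla h_0|\le\eta$ such that, for all unit vectors $d$,*

$$|\omega(h;d)-\omega(h_0;d)|\le\eta,\tag{16}$$

$$|\omega_M(h;d)-q(d)-q(-d)|\le\eta\qquad\text{for }M_0+1\le M\le M_1.\tag{17}$$

**Proof.** Put $W(d)=q(d)+q(-d)$ and $\delta=\eta/(2M_0+14)$. Let $p_1=p+\delta|\cdot|$ and $q_1=q+\delta|\cdot|$. Choose a finite $\delta/M_1$-net $\{d_j\}$ of the unit sphere, and corresponding arcs $\gamma_j$ with distinct $\beta_j\in(0,\delta/M_1]$. Set

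$$m_j=D^2p_1(\gamma_j)[\gamma_j',\gamma_j']>0.$$

Choose cutoffs with $\int_{\{\theta_j\ne1\}}|r_{\gamma_j}q_1|\,ds\le\delta$, and put $\psi_j=\theta_jm_j$.

Let $c_j$ be the projection of $D^2p_1(\gamma_j)\gamma_j'/m_j$ onto $\{d_j,u_j\}^\perp$. Then

$$v_j=D^2p_1(\gamma_j)\gamma_j'/m_j.$$

Indeed, both vectors have this projection, are orthogonal to $\gamma_j$, and have inner product $1$ with $\gamma_j'$. The Cauchy–Schwarz inequality for the form $D^2p_1$ now gives

$$D^2p_1(\gamma_j)\succeq m_j\,v_j\otimes v_j.\tag{18}$$

Choose $\Gamma$ with $\Gamma''\ge-1$, and with $\Gamma''=-1$ on an interval of length $2\pi(1-\delta)$. Let $h=h_0+P$, taking first $L$ large and then $a$ small. Lemma 5.1 (i) and (iv) give the gradient bound and (16).

By Lemma 5.1 (ii) and (18), $D^2(p_1+P)(x)\succeq-\delta I/|x|$ for all $x\ne0$. Hence $(p_1+P+\delta|\cdot|,\ q_1+\delta|\cdot|)$ is a decomposition of $h$ of level $M_0+1$. This proves $\omega_M\le W+4\delta$ on the sphere for $M\ge M_0+1$.

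For the reverse inequality, consider the parameters $s$ with $\theta_j(s)=1$ and $\Gamma''(s/a)=-1$. There, (5) and Lemma 5.1 (i) give

$$r_{\gamma_j}h\le-r_{\gamma_j}q_1+\delta+O(a).$$

Averaging over the fast variable $s/a$ and using (7), we obtain

$$\liminf_{a\to0}\int_0^\pi(r_{\gamma_j}h)^-\sin s\,ds\ge(1-\delta)\int_{\{\theta_j=1\}}(r_{\gamma_j}q_1-\delta)\sin s\,ds\ge(1-\delta)(W(d_j)-5\delta).$$

For small $a$, Lemma 2.3 therefore yields $\omega_{M_1}(h;d_j)\ge W(d_j)-(2M_0+10)\delta$. Both $\omega_{M_1}$ and $W$ are $2M_1$-Lipschitz, so $\omega_{M_1}\ge W-\eta$ on the whole sphere. Monotonicity in $M$ completes the proof. □

Thus the truncated kernels may stay close to a prescribed body over an arbitrarily long range of radii and then shrink almost to a point.

**Corollary 5.3.** *Let $K=-K\subset B$ be a compact convex set with interior, and let $0<\eta<1$ and $M_1\ge2$. There is a smooth homogeneous $h$ such that*

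$$(1-\eta)K\subset\underline S_M,\ \overline S_M\subset(1+\eta)K\quad(2\le M\le M_1),\qquad\text{whereas}\qquad\underline S,\ \overline S\subset\eta K.$$

*Here each inclusion holds for both kernels.*

**Proof.** Let $p=q$ be a smooth sublinear function of level $1$ close to $\frac12\delta^*(\cdot\,|\,K)$. Then $h_0=0$. Apply Theorem 5.2 with a sufficiently small tolerance and use (3). □

## 6. Arbitrarily Slow Convergence

The construction (15) can also be made small in the $C^2$ norm, and it can then be repeated.

**Lemma 6.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $h_0$ be smooth and homogeneous, with support meeting every great circle in length at most $1$. For $\varepsilon,\ell\in(0,1)$ and $M\ge1$ there is a smooth homogeneous $P$ such that:*

*(a) $\|P\|\le C_0\varepsilon$;*

*(b) the support of $P$ meets every great circle in length at most $\ell$;*

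*(c) $e_M(h_0+P;d)\ge\varepsilon/4$ for every unit vector $d$.*

**Proof.** Put $\delta=\varepsilon/200$ and

$$\Phi(r)=\frac1{2\pi}\int_0^{2\pi}(r-\varepsilon\cos\xi)^-\,d\xi.$$

This function is continuous, $\Phi(0)=\varepsilon/\pi$, and $\Phi(r)\ge r^-$ by Jensen's inequality.

By Corollary 3.4 there is a finite set of unit vectors $d_j$ with the following property. Every unit vector $d$ has some $d_j$ with $|d-d_j|\le\delta/M$ and $|\omega(h_0;d)-\omega(h_0;d_j)|\le\delta$.

Choose a meridian $\gamma_j^0$ attaining $\kappa(h_0;d_j)=\omega(h_0;d_j)$. The function $r_{\gamma_j^0}h_0$ vanishes outside a set of length at most $1$. Therefore

$$\int_0^\pi\Phi(r_{\gamma_j^0}h_0)\sin s\,ds\ge\omega(h_0;d_j)+\varepsilon/\pi.\tag{19}$$

Move these meridians to arcs $\gamma_j$ with distinct $\beta_j\in(0,\delta/M]$, so small that the left-hand side of (19) changes by at most $\delta$.

Define $P$ by (15) with $\Gamma=\cos$, $L=1$, $c_j=0$ and $\psi_j=\varepsilon\theta_j$, where the cutoff $\theta_j$ equals $1$ outside a set of measure $\delta$. For small $a$, Lemma 5.1 gives (a) and (b), as well as

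$$\omega(h_0+P;d)\le\omega(h_0;d)+\delta.\tag{20}$$

By Lemma 5.1 (i) and averaging over $s/a$, for small $a$ we also have

$$\int_0^\pi\big(r_{\gamma_j}(h_0+P)\big)^-\sin s\,ds\ge\omega(h_0;d_j)+\varepsilon/\pi-3\delta.$$

We may suppose that $\omega_M(h_0+P;\cdot)$ is finite, since otherwise (c) is trivial. Lemma 2.3 and its Lipschitz continuity then give

$$\omega_M(h_0+P;d)\ge\omega(h_0;d)+\varepsilon/\pi-10\delta$$

for every unit vector $d$. Subtract (20) and note that $\varepsilon/\pi-11\delta\ge\varepsilon/4$. □

**Theorem 6.2.** *Let $n\ge3$, and let $\varphi$ be any positive function with $\varphi(M)\to0$ as $M\to\infty$. There is a homogeneous $C^2$ function $h$ with $\|h\|\le1$ such that, for all sufficiently large $M$,*

$$\min_{|d|=1}e_M(h;d)\ge\varphi(M).\tag{21}$$

*For these $M$,*

$$\underline S_M\supset\underline S+\varphi(M)B,\qquad\overline S_M\supset\overline S+\varphi(M)B.\tag{22}$$

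**Proof.** Put $\varepsilon_k=(64C_0)^{-k}$. Choose $2\le N_0<N_1<\cdots$ tending to infinity, with $\varphi(M)\le\varepsilon_{k+1}/8$ for $M\ge N_k$.

Starting from $h_0=0$, let $h_k=h_{k-1}+P_k$. Here $P_k$ is given by Lemma 6.1 with $\varepsilon=\varepsilon_k$, $\ell=2^{-k}$ and level $N_k+1$. The hypothesis on the support persists because $\sum2^{-k}=1$.

The functions $h_k$ converge in $\|\cdot\|$ to a homogeneous $C^2$ function $h$, and

$$\|h-h_k\|\le2C_0\varepsilon_{k+1}=\varepsilon_k/32.$$

In particular $\|h\|\le1$. If $N_{k-1}\le M\le N_k$ and $|d|=1$, Lemma 2.2 gives

$$e_M(h;d)\ge e_{N_k}(h;d)\ge e_{N_k+1}(h_k;d)-\varepsilon_k/8\ge\varepsilon_k/8\ge\varphi(M).$$

This is (21), and (22) follows from (3). □

For $C^2$ directional derivatives, the uniform convergence in Corollary 3.4 therefore comes with no rate, even in the most favourable direction. The lower bound of Theorem 4.2 concerns the worst direction. We have not determined the order of the error averaged over directions in the classes $\mathcal H_\mu$.
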